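# The Optimal Rate for Continuous Monotone Equations with Almost Every Right-Hand Side Is 1 − Θ(1/n) per Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov and Svaiter showed that continuity and monotonicity suffice for a projection method to converge on any solvable system of equations. Their superlinear rate needs smoothness and nonsingularity. We determine, up to absolute constants in the exponent, the best asymptotic rate for $\Phi(x)=b$ in $\mathbb R^n$ without these two assumptions, when a null set of right-hand sides is disregarded. Only evaluations are counted. We give a Fejér monotone projection method which, for every continuous monotone $\Phi$ and almost every $b$ in its range, has R-linear factor at most $\exp(-1/(56n))$ per evaluation. Our main result is a lower bound of the same order. For each $\alpha\in(0,1)$ we construct a random convex function with a locally $\alpha$-Hölder gradient $\Phi$ on which any method using local information has, almost surely and for almost every $b$, factor at least $\exp(-C_0/((1-\alpha)n))$. Here $C_0$ is an absolute constant. Thus the Nemirovski–Yudin bound of order $n\ln(1/\varepsilon)$ holds for a single differentiable function, almost every linear perturbation of it, and all sufficiently small $\varepsilon$.

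**Key Words** monotone equations, projection method, rate of convergence, generic right-hand side, oracle complexity, lower bound.

## 1 INTRODUCTION

This paper concerns the speed at which one can solve

$$F(x):=\Phi(x)-b=0, \tag{1.1}$$

when all that is known about $\Phi:\mathbb R^n\to\mathbb R^n$ is that it is continuous and satisfies

$$\langle \Phi(x)-\Phi(y),x-y\rangle\ge 0\quad\text{for all } x,y\in\mathbb R^n .$$

Solodov and Svaiter [16] combined a regularized Newton step, a linesearch and a projection. Their iterates are Fejér monotone, meaning that the distance to each solution never increases, and they converge whenever (1.1) is solvable. Convergence is superlinear if the Jacobian is Lipschitz continuous near the solution and nonsingular there.

Later work weakened these hypotheses. Zhou and Toh [17] replaced nonsingularity by an error bound. Lee and Wright [8] treat Newton-like methods under an error bound with a uniformly continuous Jacobian. Jiang and Mokhtari [6] obtain explicit superlinear rates for smooth strongly monotone maps without evaluating derivatives. All of these results assume more regularity than the global convergence theorem of [16] does.

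One might hope that the extra regularity matters only for exceptional data. By a theorem of Mignot [10], both $\Phi$ and $\Phi^{-1}$ are differentiable almost everywhere. This suggests that, for almost every $b$, some method could be superlinear, or at least have a linear rate independent of the dimension. The lower bounds known to us leave the dependence on the dimension open, for the following reasons:

- Dimension-free lower bounds, including the recent ones for higher-order methods [7], use more dimensions than evaluations. They do not restrict the asymptotic rate on a fixed problem.

- In fixed dimension, convex minimization to accuracy $\varepsilon$ requires order $n\ln(1/\varepsilon)$ evaluations (Nemirovski and Yudin [13]). Braun, Guzmán and Pokutta [2] extended this bound to distributional complexity for arbitrary local oracles. However, the hard functions are nonsmooth and are chosen after $\varepsilon$, and the proofs concern the single right-hand side $b=0$.

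- Graf, Novak and Papageorgiou [4] proved a linear lower bound on the mean error for random increasing functions of one variable. Taking products gives no dependence on $n$, because one evaluation then serves all coordinates at once.

We show that the optimal rate for almost every $b$ is linear, with factor $1-\Theta(1/n)$. Let $\hat x^N$ denote the approximation available after $N$ evaluations, and $\bar x$ the solution. Theorem 2.1 gives a method which has the global convergence properties of [16] and satisfies

$$\limsup_{N\to\infty}\|\hat x^N-\bar x\|^{1/N}\le \exp\Big(-\frac1{56n}\Big)$$

for every continuous monotone $\Phi$ and almost every $b$ in its range. Theorem 3.1 gives, for each $\alpha\in(0,1)$, a random, locally $\alpha$-Hölder, monotone gradient map on which any method using local information satisfies

$$\liminf_{N\to\infty}\|\hat x^N-\bar x\|^{1/N}\ge \exp\Big(-\frac{C_0}{(1-\alpha)n}\Big)$$

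almost surely, for almost every $b$. The method may be randomized, and may use the potential of $\Phi$ and all derivatives that exist.

The upper bound is assembled from known tools. These are the projection step of [16], the center of gravity method [9, 14], and Mignot's theorem as a source of an error bound (compare [15]). For cutting plane methods applied to monotone operators, see [12].

The lower bound is the main contribution. From [13, 2] we take the idea of a maximum of functions of one variable, each hiding a string of signs. Our count of exposed signs follows the string guessing argument of [2]. Ties are removed by small random perturbations, as in [2] and in the isolation lemma of [11].

What is new is a geometry that is hard for almost all $b$ simultaneously. We work with the conjugate function and hide the strings on about $n/2$ disjoint edges of a simplex. A typical point of the simplex involves all of these edges, while one evaluation uncovers on average only a bounded number of the relevant signs. Repeating the construction at all scales makes $\Phi$ continuous.

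## 2 A PROJECTION ALGORITHM AND ITS RATE

In this section the solution set $X^*$ of (1.1) is nonempty. Each iteration applies the center of gravity method to a proximal subproblem. By monotonicity, every evaluation made along the way gives a halfspace containing $X^*$. The iterate is then projected onto the intersection of these halfspaces.

**Algorithm 2.1** *Take $x^0\in\mathbb R^n$. For $k=0,1,\dots$, put $\mu_k=\exp(-2^k)$, $R_k=k+1$ and $M_k=7n2^k$, and perform two steps.*

**Cutting step.** *Let $T(y)=F(y)+\mu_k(y-x^k)$, and let $\Omega_1$ be the closed ball $B(x^k,R_k)$. For $i=1,\dots,M_k$, let $y^i$ be the centroid of $\Omega_i$ and put*

$$\Omega_{i+1}=\{z\in\Omega_i\mid\langle T(y^i),z-y^i\rangle\le0\}.$$

**Projection step.** *Let $x^{k+1}$ be the projection of $x^k$ onto*

$$P_k=\{z\mid\langle F(y^i),z-y^i\rangle\le 0,\ i=1,\dots,M_k\}.$$

Since $X^*\subset P_k$, we have

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\|x^{k+1}-x^k\|^2\quad\text{for all }\bar x\in X^*. \tag{2.1}$$

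Let $d_k=\operatorname{dist}(x^k,X^*)$, and let $p^k$ be the zero of the continuous, strongly monotone map $T$. Monotonicity gives $\langle x^k-p^k,p^k-\bar x\rangle\ge0$ for $\bar x\in X^*$. Together with (2.1), this yields

$$\|x^{k+1}-x^k\|\le d_k\le d_0,\qquad \|p^k-x^k\|\le d_k,\qquad \|F(p^k)\|\le\mu_kd_0. \tag{2.2}$$

We use Grünbaum's inequality [5]: a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.1** *There is a constant $C$ such that, for all large $k$,*

$$d_{k+1}^2\le C\big(R_k^2\mu_k+\operatorname{dist}(p^k,X^*)\big).$$

**Proof.** We omit the index $k$ and write $x^+=x^{k+1}$. Constants do not depend on $k$. Put

$$z=\mu x^++(1-\mu)p,\qquad \delta=R\mu^3 .$$

By (2.2), $\|z-x\|\le d_0$. So for large $k$ we have $\mu\le1/4$, $\delta\le1/2$ and $B(z,\delta)\subset\Omega_1$.

One of the points $y=y^i$ satisfies

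$$\langle T(y),y-z\rangle\le\delta\|T(y)\|. \tag{2.3}$$

Otherwise all $T(y^i)$ would be nonzero and $B(z,\delta)$ would lie in $\Omega_{M+1}$. Grünbaum's inequality would then give $\mu^{3n}\le(1-1/e)^M$, which is false because $(1-1/e)^7<e^{-3}$.

We next bound $T(y)$. If it is nonzero, let $h=T(y)/\|T(y)\|$. Monotonicity between $y$ and $z+h$ gives

$$\|T(y)\|\le\langle T(y),y-z\rangle+(2R+1)\|T(z+h)\|.$$

The last norm is bounded independently of $k$. Hence (2.3) implies $\|T(y)\|\le CR$, and therefore

$$\mu\langle T(y),y-x^+\rangle+(1-\mu)\langle T(y),y-p\rangle\le CR^2\mu^3. \tag{2.4}$$

Let $\tilde x$ be the solution nearest to $p$, and let $\epsilon=\|p-\tilde x\|$. Strong monotonicity gives $\langle T(y),y-p\rangle\ge\mu\|y-p\|^2$. The projection step gives $\langle F(y),y-x^+\rangle\ge0$ and $\langle x^+-x,\tilde x-x^+\rangle\ge0$. Thus

$$\begin{aligned}
\mu^{-1}\langle T(y),y-x^+\rangle&\ge\langle y-x,y-x^+\rangle\\
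&\ge\|y-x^+\|^2+\langle x^+-x,y-\tilde x\rangle\\
&\ge\|y-x^+\|^2-d_0(\|y-p\|+\epsilon).
\end{aligned}$$

Substituting into (2.4) and dividing by $\mu^2$, we obtain

$$\|y-x^+\|^2+\frac{1-\mu}{\mu}\|y-p\|^2\le CR^2\mu+d_0\epsilon+d_0\|y-p\|.$$

Now use $d_0t\le t^2/(2\mu)+\mu d_0^2/2$ and $(1-\mu)/\mu\ge1+1/(2\mu)$. This gives

$$\|y-x^+\|^2+\|y-p\|^2\le C(R^2\mu+\epsilon).$$

The lemma follows, since $d_{k+1}\le\|x^+-y\|+\|y-p\|+\epsilon$ and $\epsilon\le2d_0$. ■

**Theorem 2.1** *Let $\Phi$ be continuous and monotone, and let $b$ lie in its range. The iterates of Algorithm 2.1 satisfy (2.1) and converge to a solution $\bar x$.*

*Suppose in addition that, for some $c>0$,*

$$\operatorname{dist}(x,X^*)\le c\|F(x)\|\quad\text{for all $x$ near }\bar x. \tag{2.5}$$

*Then the last iterate $\hat x^N$ available after $N$ evaluations satisfies*

$$\limsup_{N\to\infty}\|\hat x^N-\bar x\|^{1/N}\le\exp(-1/(56n)).$$

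*For each $\Phi$, condition (2.5) holds for almost every $b$ in the range of $\Phi$.*

**Proof.** By (2.2), $\{p^k\}$ is bounded and $F(p^k)\to0$. Continuity gives $\operatorname{dist}(p^k,X^*)\to0$, so $d_k\to0$ by Lemma 2.1. By (2.1), $\|x^j-x^k\|\le2d_k$ for $j\ge k$. Hence the iterates converge to some $\bar x\in X^*$, and $\|x^k-\bar x\|\le2d_k$.

By (2.2), also $p^k\to\bar x$. Under (2.5), Lemma 2.1 therefore gives

$$\|x^{k+1}-\bar x\|\le C(k+1)\exp(-2^{k-1})$$

for large $k$. If $\hat x^N=x^{k+1}$, then $2^k\le N<7n2^{k+2}=56n\,2^{k-1}$. This proves the rate.

Mignot's theorem ([10]; see also [1]) states the following. If $G$ is maximal monotone on $\mathbb R^n$, then for almost every $b$ in its domain, $G(b)$ is a single point $\bar x$ and there is a matrix $A$ such that

$$x=\bar x+A(b'-b)+o(\|b'-b\|)\quad\text{for }x\in G(b'),\ b'\to b.$$

Taking $G=\Phi^{-1}$ and $b'=\Phi(x)$ gives (2.5). ■

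## 3 THE HARD EQUATIONS AND THE LOWER BOUND

Our maps have the form $\Phi=\nabla f$ with $f$ convex. A *local oracle* gives the same answer at $x$ for any two functions that coincide near $x$. For example, it may return $f(x)$, $\Phi(x)$ and all derivatives that exist at $x$.

A *method* is given $b$ and an independent random seed. It chooses each query point from these and the previous answers, and it reports a point $\hat x^N$ after $N$ answers. Oracles and methods are assumed measurable, with no restriction on memory or arithmetic.

We construct the conjugate of $f$, first on an interval, then on a simplex, and then on $\mathbb R^n$. Let $L$ be a multiple of 32 that is sufficiently large in terms of $n$, and put

$$m=\lceil n/2\rceil,\qquad \Delta=60^{-L},\qquad N_0=mL/32 .$$

In this section $C$ denotes constants that depend on $n$ but not on $L$.

**The function on an interval.** For a word $a\in\{0,1,2\}^i$, let $I_a\subset[0,1]$ be the corresponding closed ternary interval of length $3^{-i}$. Take independent uniform signs $\xi_a$ for all words of length less than $L$. Starting from $z_\emptyset=0$, define, for $a$ of length $i<L$,

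$$(z_{a0},z_{a1},z_{a2})=(z_a,z_a,z_a)+20^{-i}\begin{cases}(-3,\,1,\,2)&\text{if }\xi_a=+1,\\(-2,-1,\,3)&\text{if }\xi_a=-1.\end{cases}$$

Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $z_a$ on $I_a$ for each word $a$ of length $L$. We call the multiples of $3^{-L}$ *grid points*.

**Lemma 3.1**

*(a) We have $\varphi(1)=0$. The slopes of $\varphi$ lie in $[-4,4]$, and consecutive slopes increase by at least $20^{-L}$.*

*(b) Outside the interior of $I_a$, the values of $\varphi$ do not depend on the signs of words beginning with $a$.*

*(c) Let $a$ have length $i<L$, and write $I_{a1}=[t_0,t_1]$. Let $\varphi,\varphi^+,\varphi^-$ be realizations with the same signs at all proper prefixes of $a$, where $\xi_a=\pm1$ for $\varphi^\pm$. Then for every $s\in\mathbb R$ and every grid point $t\in(t_0,t_1)$,*

$$st-\varphi(t)\le\max\{st_0-\varphi^+(t_0),\ st_1-\varphi^-(t_1)\}-\Delta .$$

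**Proof.** Both triples sum to zero, so the mean slope of $\varphi$ on $I_a$ is $z_a$. This gives (b) and $\varphi(1)=0$.

If $a$ has length $i$, all slopes on $I_a$ are within $3\sum_{j\ge i}20^{-j}\le4\cdot20^{-i}$ of $z_a$. So between adjacent thirds of $I_a$ the slope increases by at least $(1-2/5)20^{-i}\ge20^{-L}$. This proves (a).

For (c), let $\theta(t)=\varphi(t)-z_at$. It has the same value at both ends of $I_a$, and this value is common to the three realizations. Let $\theta_*$ be this value minus $60^{-i}$.

If $\xi_a=+1$, then $\theta(t_0)=\theta_*$, and the slopes of $\theta$ on $I_{a1}$ are at least $\frac45 20^{-i}$. If $\xi_a=-1$, then $\theta(t_1)=\theta_*$, and these slopes are at most $-\frac45 20^{-i}$. In both cases $\theta(t)\ge\theta_*+\Delta$ at interior grid points. Hence

$$st-\varphi(t)\le\max\{(s-z_a)t_0,\ (s-z_a)t_1\}-\theta_*-\Delta,$$

which is the assertion. ■

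**The function on a simplex.** Let $S=\{u\mid0\le u_1\le\dots\le u_n\le1\}$. Let $S'$ be the copy of $S$, shrunk about its barycenter, that has $3/4$ of its volume. Denote the vertices of $S'$ by $c_0,\dots,c_n$, and let $W$ consist of the vertices of $S$ and $S'$.

Assign height $0$ to the vertices of $S$ and generic heights close to $-1$ to those of $S'$. Let $\gamma_0$ be the lower convex envelope of these data. Every affine dependence in $W$ involves a vertex of $S'$, so genericity ensures that no $n+2$ lifted points lie on the graph of an affine function. The linearity regions of $\gamma_0$ therefore form a triangulation $\mathcal T_0$ of $S$. One of its cells is $S'$, and $\gamma_0$ vanishes on $\partial S$. These choices depend on $n$ only.

Consider the $m$ disjoint edges

$$v_e(t)=(1-t)c_{2e-2}+tc_{2e-1},\qquad t\in[0,1],\quad e=1,\dots,m.$$

Let $V$ be the set of points $v_e(t)$ with $t\in(0,1)$ a grid point. In every cell of $\mathcal T_0$, replace each of these edges that the cell contains by one of its $3^L$ subintervals, in all possible ways. This gives a triangulation $\mathcal T$ with vertex set $V\cup W$.

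Each new facet lies in a hyperplane through one point of $V$ and the $n-1$ vertices of a cell of $\mathcal T_0$ that are off its edge. Thus all facets of $\mathcal T$ lie in at most $C3^L$ hyperplanes.

The cells of $\mathcal T$ in $S'$ have equal volumes and are indexed by $m$-tuples $(a^1,\dots,a^m)$ of words of length $L$. Call such a cell *rich* if the digit 1 occurs at least $mL/4$ times in total in the first $L-1$ positions of these words. By the law of large numbers, for large $L$ the rich cells fill at least $2/3$ of $S$.

Take independent copies $\varphi_1,\dots,\varphi_m$ of $\varphi$, and independent variables $\omega_v$, $v\in V$, uniform on $[0,\Delta^2]$. Let $\tilde\varphi_e$ be the piecewise linear function that vanishes at $0$ and $1$ and equals $\varphi_e(t)+\omega_{v_e(t)}$ at the other grid points. The perturbation changes each slope by at most $20^{-L}\Delta$, so $\tilde\varphi_e$ is convex by Lemma 3.1(a).

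Let $\lambda_j$ be the function that is affine on the cells of $\mathcal T_0$, equals 1 at $c_j$, and vanishes on the rest of $W$. Define

$$\gamma=D\gamma_0+\sum_{e=1}^m(\lambda_{2e-2}+\lambda_{2e-1})\,\tilde\varphi_e\Big(\frac{\lambda_{2e-1}}{\lambda_{2e-2}+\lambda_{2e-1}}\Big),$$

where a term is zero when its denominator vanishes. Each term of the sum is a maximum of linear functions of $(\lambda_{2e-2},\lambda_{2e-1})$ with bounded coefficients. It is therefore $C$-Lipschitz, and convex on each cell of $\mathcal T_0$.

Choose $D$, depending on $n$ only, so that the jumps of the normal derivative of $D\gamma_0$ across the interior facets of $\mathcal T_0$ exceed those of the sum in absolute value. Then $\gamma$ is convex on $S$. It is also $C$-Lipschitz, zero on $\partial S$, and affine on the cells of $\mathcal T$.

For $A\subset V$, let $\gamma_A$ be the lower convex envelope of the values of $\gamma$ on $A\cup W$. Then

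$$-C\operatorname{dist}(\cdot,\partial S)\le\gamma=\gamma_V\le\gamma_A\le\gamma_\emptyset=D\gamma_0\le0.$$

On any chord of $S$, these inequalities bound the slopes of $\gamma_A$ at the two ends. By convexity, $\gamma_A$ is $C$-Lipschitz.

We first analyze a finite game. A *question* is a vector $s\in\mathbb R^n$. It gives each $v\in V$ the *score* $\langle s,v\rangle-\gamma(v)$. The *reply* is the pair $(v,\gamma(v))$ for the vertex of highest score, with ties resolved by a fixed order on $V$. A vertex of $V$ is *active* if its score is within $\Delta^3$ of the highest, equality included.

**Lemma 3.2** *Fix a rich cell $\Sigma$ and a deterministic adaptive strategy that asks $N_0$ questions. With probability at least $1/2$, both of the following hold.*

*(a) Every vertex active for a question is returned in reply to that question or an earlier one.*

*(b) Some vertex of $\Sigma$ that belongs to $V$ is never returned.*

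**Proof.** Fix $v\in V$ and condition on everything except $\omega_v$. Run the strategy in the game from which $v$ has been removed. This produces questions $s_j$ and highest scores $\sigma_j$ that do not depend on $\omega_v$.

Suppose that, in the true game, $v$ is active for question $j$ and is not among the first $j$ replies. The two games then agree through reply $j$, so

$$\sigma_j-\Delta^3\le\langle s_j,v\rangle-\gamma(v)\le\sigma_j .$$

This event has probability at most $\Delta$. Hence (a) fails with probability at most $m3^LN_0\Delta$, which is at most $1/4$ for large $L$.

For (b), let $(a^1,\dots,a^m)$ index $\Sigma$. On edge $e$, call the sign $\xi_a$ *hidden* if $a1$ is a proper prefix of $a^e$. There are at least $mL/4$ hidden signs. Condition on all other signs and on all $\omega_v$.

We compute each reply while exposing hidden signs one at a time. Consider all pairs consisting of an assignment of the unexposed signs and a vertex of $V$. Choose a pair of highest score, taking its vertex $v=v_e(t)$ as early as possible in the fixed order. If edge $e$ has no unexposed sign, then $v$ is the reply.

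Otherwise, let $a$ be the shortest word on that edge whose sign is unexposed. Along the edge, the score equals a known affine function of $t$, minus $\varphi_e(t)$, minus $\omega_{v_e(t)}$. Since $\Delta^2<\Delta$, Lemma 3.1(c) and the maximality of the chosen pair imply

$$t\notin\operatorname{int}I_{a1}. \tag{3.1}$$

All other words with unexposed signs on this edge begin with $a1$. By Lemma 3.1(b), the only unexposed sign that can affect $\gamma(v)$ is $\xi_a$. We expose it. With conditional probability $1/2$ it agrees with the chosen assignment. In that case $v$ attains the highest possible score and is the reply. If it does not agree, we repeat the procedure.

Every reply is determined by the signs exposed so far, so the unexposed signs remain independent and uniform. The expected number of exposures is therefore at most 2 per question. By Markov's inequality, all hidden signs are exposed with probability at most

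$$\frac{2N_0}{mL/4}=\frac14 .$$

Suppose that edge $e$ still has an unexposed sign at the end. Let $a$ be its longest word with a hidden sign. Since $I_{a^e}$ is a proper subinterval of $I_{a1}$, one of its endpoints $t^*$ is interior to $I_{a1}$. It is then interior to $I_{a'1}$ for every word $a'$ with a hidden sign on that edge. By (3.1), the vertex $v_e(t^*)$ of $\Sigma$ was never returned. Thus (b) fails with probability at most $1/4$. ■

**The function on the whole space.** Put $u_0=0$. The hyperplanes $u_i-u_j\in\mathbb Z$, $0\le i<j\le n$, form Freudenthal's triangulation [3]. Each of its simplices is obtained from $S$ by a unique permutation of coordinates and integer translation. We use these maps to transport the preceding construction.

Let $q$ be the piecewise linear interpolant of $t^2/2$ at the integers. Choose $\eta>0$, depending on $n$ only, so that every $\eta\gamma_A$ is $\frac12$-Lipschitz. Define

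$$\psi(u)=\sum_{0\le i<j\le n}q(u_i-u_j)+\eta\gamma(u),$$

with an independent copy of $\gamma$ on each simplex. The first sum is affine on each simplex, and its normal derivative jumps by at least 1 across each facet. Hence $\psi$ is convex. Moreover,

$$\psi(u)=\tfrac12\langle Hu,u\rangle+\pi(u), \tag{3.2}$$

where $H\succeq I$ is a fixed matrix, $|\pi|\le C$, and $\pi$ is $C$-Lipschitz.

Fix an integer $\ell\ge1$, and put $w=\Delta^4$ and $\rho=w^\ell$. With independent copies $\psi_k$ of $\psi$, define

$$g(u)=\sum_{k=0}^\infty w^k\rho^{2k}\psi_k(u/\rho^k),\qquad f(x)=g^*(x)=\max_u\{\langle x,u\rangle-g(u)\}. \tag{3.3}$$

The simplices of the $k$-th term are said to have *level* $k$. Since $1/\rho$ is an integer, each level refines the preceding one.

Call a function *admissible* if it is obtained from a realization of $g$ by replacing any of the copies of $\gamma$ by functions $\gamma_A$. Such replacements preserve convexity and (3.2).

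**Lemma 3.3** *Let $g$ be admissible.*

*(a) The function $g^*$ is finite and differentiable. Its gradient maps onto $\mathbb R^n$ and is Hölder continuous with exponent $\ell/(\ell+1)$, uniformly over pairs of points at distance at most 1.*

*(b) Let $\tilde g$ be admissible and equal to $g$ outside a closed set $E$. If $\nabla g^*(x)\notin E$, then $g^*=\tilde g^*$ near $x$.*

**Proof.** The function $g$ is finite, convex, and bounded below by $\frac12\|u\|^2-C$. Hence $g^*$ is finite and $\partial g^*=(\partial g)^{-1}$ is onto.

Let $x\in\partial g(u)$ and $x'\in\partial g(u')$. By (3.2), the subgradients at $u$ of the $k$-th term of (3.3) are within $Cw^k\rho^k$ of $w^kHu$. The sum of the other terms is convex. Therefore

$$\langle x-x',u-u'\rangle\ge w^k\big(\|u-u'\|^2-C\rho^k\|u-u'\|\big),$$

and so

$$\|u-u'\|\le w^{-k}\|x-x'\|+C\rho^k\qquad\text{for all }k\ge0.$$

For $x=x'$ this gives $u=u'$, so $g^*$ is differentiable. For $0<\|x-x'\|\le1$, choose $k$ with $(w\rho)^{k+1}<\|x-x'\|\le(w\rho)^k$. Then $\|u-u'\|\le C\rho^k$. Since $\rho=(w\rho)^{\ell/(\ell+1)}$, this proves (a).

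For $x'$ near $x$, the minimizer $\nabla g^*(x')$ of $g-\langle x',\cdot\rangle$ lies outside $E$. It is then a local, hence global, minimizer of $\tilde g-\langle x',\cdot\rangle$, with the same value. This proves (b). ■

Let $\Gamma_k$ be the union of all facets of the copies of $\mathcal T$ in the simplices of level $k$. These sets are deterministic and have measure zero. For $b$ outside all of them, let $S_k$ be the closed simplex of level $k$ that contains $b$. Call the level $k$ *good* for $b$ if

- $S_k$ is disjoint from $\Gamma_0,\dots,\Gamma_{k-1}$, and
- $S_{k+1}$ lies in the interior of a rich cell of $S_k$.

**Lemma 3.4** *For almost every $b$, the good levels have lower density at least $1/2$, and $\operatorname{dist}(b,\partial S_k)\ge\rho^k/k^2$ for all large $k$.*

**Proof.** Let $\nu(b)$ be the number of $k\ge1$ for which $S_k$ meets $\Gamma_0$. This function is $\mathbb Z^n$-periodic. In each unit cube $\Gamma_0$ lies in $C3^L$ hyperplanes, so for large $L$

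$$\int_{[0,1]^n}\nu\le C3^L\sum_{k\ge1}\rho^k\le\frac1{12}.$$

The number of $k>j$ for which $S_k$ meets $\Gamma_j$ is $\nu(b/\rho^j)$. Hence at most $\sum_{j<K}\nu(b/\rho^j)$ levels $k<K$ violate the first condition. The second condition holds whenever $b/\rho^k$ lies in a rich cell of level 0 and $\nu(b/\rho^k)=0$.

Multiplication by the integer $1/\rho$ is ergodic on $\mathbb R^n/\mathbb Z^n$. By Birkhoff's theorem, for almost every $b$ the good levels have lower density at least $2/3-2/12=1/2$.

Finally, the points of a unit cube with $\operatorname{dist}(b,\partial S_k)<\rho^k/k^2$ have measure at most $C/k^2$. The Borel–Cantelli lemma gives the last assertion. ■

Now fix such a point $b$, a local oracle, a method and its seed. Let $\mathcal F_k$ be generated by all copies of $\gamma$ except those belonging to $S_k,S_{k+1},\dots$. These $\sigma$-algebras increase with $k$.

Let $\tau_k$ be the index of the first query $x$ with $\nabla f(x)\in S_k$, or $\infty$ if there is none. Since the simplices are nested, $\tau_k$ is nondecreasing.

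**Lemma 3.5** *The index $\tau_k$ is $\mathcal F_k$-measurable. If $k$ is good, then*

$$\mathbb P(\tau_{k+1}\ge\tau_k+N_0\mid\mathcal F_k)\ge1/2 .$$

**Proof.** Let $g_A$ be obtained from $g$ by using $\gamma_A$ in $S_k$ and $\gamma_\emptyset$ in each $S_j$ with $j>k$. The function $g_\emptyset$ is $\mathcal F_k$-measurable, and $g$, $g_V$ and $g_\emptyset$ agree outside $S_k$.

By Lemma 3.3(b), the runs of the method on the three conjugates have the same index $\tau_k$ and the same answers before it. So this part of the run is $\mathcal F_k$-measurable. Likewise, $g$ and $g_V$ agree outside $S_{k+1}$, so $\tau_{k+1}$ can be computed from the run on $g_V^*$.

Let $k$ be good, and condition on $\mathcal F_k$. If $\tau_k=\infty$ there is nothing to prove, so assume that it is finite. Identify $\rho^{-k}S_k$ with $S$. All terms of (3.3) of level less than $k$ are affine on $S_k$. By (3.2), for $u\in S$,

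$$g_A(\rho^ku)-\langle x,\rho^ku\rangle=\eta w^k\rho^{2k}\big[\gamma_A(u)+r(u)-\langle s(x),u\rangle\big]+\text{const}. \tag{3.4}$$

Here the constant does not depend on $u$ or $A$, the map $s(\cdot)$ is affine and $\mathcal F_k$-measurable, and

$$r(u)=\eta^{-1}\sum_{i\ge1}w^i\Big[\tfrac12\langle H(u-c_0),u-c_0\rangle+\rho^{2i}\pi_{k+i}(u/\rho^i)\Big],$$

where $\pi_{k+i}$ is the remainder in (3.2) for level $k+i$ of $g_\emptyset$. The Lipschitz constant of $r$ on $S$ is at most $C\Delta^4$. For large $L$ we therefore have

$$\operatorname{Lip}(r)\operatorname{diam}S<\Delta^3 . \tag{3.5}$$

Suppose that $\nabla g_V^*(x)=\rho^ku$ with $u\in S$. Write $u=\sum_v\beta_vv$ in barycentric coordinates of a cell of $\mathcal T$. We claim that

$$\text{every }v\in V\text{ with }\beta_v>0\text{ is active for }s(x). \tag{3.6}$$

If such a $v$ were inactive, we could move its weight to a vertex of highest score. Since $\gamma$ is convex and $\gamma(u)=\sum_v\beta_v\gamma(v)$, this would lower $\gamma-\langle s(x),\cdot\rangle$ by more than $\beta_v\Delta^3$. By (3.5), it would raise $r$ by less than $\beta_v\Delta^3$. This contradicts the fact that $u$ minimizes (3.4) for $A=V$, and proves (3.6).

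We deduce that

$$g_A^*=g_V^*\text{ near }x\quad\text{if $A$ contains all vertices active for }s(x). \tag{3.7}$$

Indeed, inactive vertices remain inactive for $x'$ near $x$. At the point $\nabla g_V^*(x')$ the functions $g_A$ and $g_V$ agree. This is immediate if the point is outside $S_k$, and follows from (3.6) otherwise. Since $g_A\ge g_V$ everywhere, their conjugates agree at $x'$.

We now turn the method into a strategy for the game of Lemma 3.2. Start at query $\tau_k$ with $A=\emptyset$. When the method queries $x$, ask the question $s(x)$ and add the returned vertex to $A$. Then give the method the oracle's answer for $g_A^*$ at $x$. This is a valid strategy, because $g_A$ is determined by $\mathcal F_k$ and the replies.

Let $\Sigma$ be the rich cell whose interior contains $\rho^{-k}S_{k+1}$. The copy of $\gamma$ in $S_k$ is independent of $\mathcal F_k$, so both conclusions of Lemma 3.2 hold with conditional probability at least $1/2$.

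On that event, conclusion (a) and (3.7) show by induction that all $N_0$ simulated answers are the true answers for $g_V^*$. If one of these queries had $\nabla g_V^*(x)\in S_{k+1}$, then by (3.6) every vertex of $\Sigma$ in $V$ would be active, and hence returned. Conclusion (b) excludes this. Thus $\tau_{k+1}\ge\tau_k+N_0$. ■

The lower bound follows by adding up the costs of the good levels.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. For every $n\ge1$ and $\alpha\in(0,1)$, there is a random convex function $f$ on $\mathbb R^n$ whose gradient $\Phi$ is always surjective and locally $\alpha$-Hölder, such that the following holds for every local oracle and every method.*

*For almost every realization of $f$ and almost every $b\in\mathbb R^n$, with probability one over the seed,*

$$\liminf_{N\to\infty}\operatorname{dist}\big(\hat x^N,\Phi^{-1}(b)\big)^{1/N}\ge\exp\Big(-\frac{C_0}{(1-\alpha)n}\Big).$$

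*The same bound holds with the residual $\|\Phi(\hat x^N)-b\|$ in place of the distance.*

**Proof.** Use (3.3) with $\ell+1=\lceil1/(1-\alpha)\rceil$. Then

$$\ell\ge1,\qquad \frac{\ell}{\ell+1}\ge\alpha,\qquad \ell+1\le\frac2{1-\alpha}.$$

Lemma 3.3(a) gives surjectivity and Hölder continuity. By Fubini's theorem, it suffices to fix a seed and a point $b$ as in Lemma 3.4, and to prove the bounds almost surely in $f$.

Let $Y_k$ be the indicator of the event $\tau_{k+1}\ge\tau_k+N_0$. By Lemma 3.5, it is $\mathcal F_{k+1}$-measurable, and $\mathbb E[Y_k\mid\mathcal F_k]\ge1/2$ for good $k$. The strong law for bounded martingale differences and Lemma 3.4 give, almost surely,

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}Y_k\ge\frac14,\qquad\text{hence}\qquad\liminf_{K\to\infty}\frac{\tau_K}{K}\ge\frac{N_0}4 .$$

Apply this to the modified method that also queries each reported point and ignores the extra answers. Its query number $2N$ is $\hat x^N$. With $K=\lceil10N/N_0\rceil$, we have $\tau_K>2N$ for all large $N$. Thus $\Phi(\hat x^N)\notin S_K$, and Lemma 3.4 gives

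$$\|\Phi(\hat x^N)-b\|\ge\rho^K/K^2 .$$

Since $\rho=60^{-4\ell L}$ and $N_0\ge nL/64$, it follows that

$$\liminf_{N\to\infty}\|\Phi(\hat x^N)-b\|^{1/N}\ge\rho^{10/N_0}\ge\exp\Big(-\frac{2560\,\ell\ln60}{n}\Big).$$

The parameter $L$, which absorbed all constants depending on $n$, has cancelled. By the Hölder estimate in Lemma 3.3(a), the distance satisfies the same bound with $\ell+1$ in place of $\ell$. The theorem follows with $C_0=5120\ln 60$. ■

**Remark.** The distribution of $f$ does not depend on the method. So for any countable family of methods, a single function $f$ satisfies the conclusion for all of them.

**Remark.** Let $\varrho_n$ be the infimum of the R-linear factors per evaluation that some method guarantees for every continuous monotone map on $\mathbb R^n$ and almost every $b$ in its range. Theorem 2.1, and Theorem 3.1 with $\alpha=1/2$, give

$$\exp(-2C_0/n)\le\varrho_n\le\exp(-1/(56n)).$$

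Thus $1-\varrho_n=\Theta(1/n)$. The same order holds for locally $\alpha$-Hölder maps, for each fixed $\alpha<1$.

**Remark.** Theorem 3.1 applies to the algorithm of [16] whenever its matrices, parameters and inexact steps are chosen from local information, with linesearch evaluations counted. Under Hölder continuity alone, no such choice guarantees superlinear convergence per evaluation, even for almost every $b$.

## 4 CONCLUDING REMARKS

For continuous monotone equations in $\mathbb R^n$ and almost every right-hand side, order $n$ evaluations per digit of accuracy are asymptotically sufficient, and in general necessary. The upper bound is compatible with Fejér monotonicity and with convergence on every solvable equation. The lower bound already holds for Hölder continuous gradients, against randomized methods with any local oracle.

Our two absolute constants are far apart, and we have not shown that the factor $1-\alpha$ in Theorem 3.1 is sharp. The results count evaluations only. Because it computes centroids, Algorithm 2.1 needs much more arithmetic per iteration than the method of [16].
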